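# Critical Scaling in Masked Diffusion Requires Deep Nesting in Bounded-Vocabulary Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When hierarchical data are masked and then regenerated by a diffusion model, token changes are predicted to be correlated over a length that diverges at a critical noise level. This behavior has been proposed as evidence of a latent hierarchy. We prove the converse that such an inference needs, for exact masking diffusion on any fixed latent tree with bounded vocabulary and arbitrary rules. Consider $d$ tokens and masking fractions bounded away from $0$ and $1$. If a polynomially rescaled correlation function has a non-polynomial scaling limit in a window of width $d^{-\kappa}$, then the tree contains a subdivided complete binary tree of height $\Omega(\log d/\log\log d)$. A solvable hierarchical model shows that this is optimal up to the factor $\log\log d$. We also prove that for every stationary finite-state hidden Markov source, without mixing or positivity assumptions, the dynamical correlations and the entropy rate of the masked sequence are infinitely differentiable in the masking fraction on $(0,1)$.

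## 1 Introduction

Sclocchi et al. (2024) proposed to probe latent structure by noising a datum, denoising it, and recording which tokens change together. In a mean-field treatment of the Random Hierarchy Model (RHM), they found a correlation length that diverges as a power of the distance to the class transition. Their simulations follow a scaling form which, written in terms of a noise level $t$, reads
$$\mathcal C(r,t)\approx r^{-a}\,g\big((t-t^*)\,r^{1/\nu}\big).\tag{1}$$
They observed qualitatively similar peaks in text and images and took them as evidence of hierarchy.

This inference requires that data without a deep hierarchy cannot behave in the same way. Their control was a Gaussian random field. For text, the natural alternatives are finite-state sources and shallow grammars. These can have long memory, hard constraints and position-dependent rules, so arguments based on mixing do not exclude them.

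Bounding slopes is also insufficient. The amplitude in (1) vanishes as $r$ grows, and for $a>1/\nu$ so does the slope. The singularity then appears only in higher derivatives. We therefore control the dependence on the noise to all orders. Our contributions concern exact masking diffusion away from $t=0,1$:

- On a fixed latent tree with bounded vocabulary and nesting depth $o(\log d/\log\log d)$, every correlation function of fixed order is a bounded-degree polynomial on each window of width $d^{-\kappa}$, up to any prescribed inverse power of $d$.
- Within this class of models, the scaling form (1) at distances polynomial in $d$, with $g$ bounded and non-constant, forces nesting depth $\Omega(\log d/\log\log d)$.
- For stationary finite-state sources, neither the dynamical correlations nor the entropy rate has a transition of finite order.
- We solve one instance of the RHM and obtain (1) with a logarithmic correction. Logarithmic nesting depth therefore suffices.

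**Organization of the manuscript.** Section 2 defines the diffusion process and the data models. Section 3 states the main result and its consequences, and Section 4 presents the solvable hierarchy. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Masking diffusion

A datum is a random sequence $X\in[v]^d$. At masking fraction $t$, each position is kept independently with probability $p=1-t$. We write $S$ for the set of kept positions and $Y=(S,X_S)$ for the noisy datum. The exact backward process returns a sample $\hat X$ from the law of $X$ given $Y$. A *trajectory* is one draw of $(S,\hat X)$ starting from $X$.

### 2.2 Latent tree models

A *latent tree model with vocabulary $v$* consists of:

- a fixed rooted binary tree with $d$ leaves, with a state $Z_u\in[v]$ at each node $u$;
- a law for the state of the root;
- at each internal node, a rule giving the joint law of the children's states from the node's state;
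- at each leaf, a rule giving the law of a token in $[v]$ from the leaf's state.

Rules may differ between nodes, contain zeros and depend on $d$. Larger bounded branching reduces to this case by enlarging $v$, so every RHM instance is included. Hidden Markov models correspond to a comb, in which every internal node has a leaf child.

A comb has depth $d-1$, so ordinary depth does not measure hierarchy. We use the Horton–Strahler number.

**Definition 1 (Nesting depth).** A leaf has nesting depth $0$. A node whose children have nesting depths $h_1,h_2$ has nesting depth $\max(h_1,h_2)$ if $h_1\ne h_2$, and $h_1+1$ otherwise. The nesting depth $h$ of the model is that of its root.

Equivalently, $h$ is the largest height of a complete binary tree of which the tree contains a subdivision. A comb has $h=1$, and always $h\le\log_2d$.

## 3 Critical Correlations of Token Changes Require Nested Structure

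**Definition 2 (Dynamical correlation function; Sclocchi et al., 2024).** Let $\sigma_i=+1$ if $\hat X_i\ne X_i$, and $\sigma_i=-1$ otherwise. Then
$$\mathcal C_{ij}(t)=\mathbb E\,\mathrm{Cov}(\sigma_i,\sigma_j\mid X).$$

**Definition 3 ($q$-point observable).** Let $\hat X^1,\dots,\hat X^q$ come from independent trajectories started at the same $X$. A $q$-point observable is a function
$$\Psi(t)=\mathbb E f(X,\hat X^1_I,\dots,\hat X^q_I),\qquad |I|\le q,\quad |f|\le1 .$$

Since $\mathcal C_{ij}=\mathbb E[\sigma^1_i\sigma^1_j-\sigma^1_i\sigma^2_j]$, the function $\mathcal C_{ij}/2$ is a 2-point observable.

**Main result (Absence of criticality at all orders).** *Fix integers $v,q\ge1$ and numbers $\eta\in(0,\frac12)$, $\kappa\in(0,1]$, $A>0$. There are $C$ and $D$, depending only on these, with the following property. Consider a latent tree model with vocabulary $v$, with $d\ge3$ tokens, and with*
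$$h\le\frac{\kappa\log d}{13\,v\log\log d}.\tag{2}$$
*For every $q$-point observable $\Psi$ and every interval in $[\eta,1-\eta]$ of length at most $d^{-\kappa}$, some polynomial $P$ of degree at most $D$ satisfies $|\Psi-P|\le Cd^{-A}$ on that interval.*

### 3.1 Scaling forces nesting

**Corollary 1.** *Consider latent tree models with fixed vocabulary $v$ and $d\to\infty$. Let $G_d=\sum_{ij}w_{ij}\mathcal C_{ij}$, with weights independent of $t$ and $\sum|w_{ij}|\le d^{O(1)}$. Let $t_d$ stay bounded away from $0$ and $1$, and let $\kappa\in(0,1]$. Suppose that*
$$G_d(t_d+ud^{-\kappa})\to g(u)\qquad\text{for every }u\in\mathbb R,$$
*where $g$ is not a polynomial. Then $h>\kappa\log d/(14v\log\log d)$ for all large $d$.*

*Proof.* Otherwise the main result applies along a subsequence, with $13\kappa/14$ in place of $\kappa$ and with $A$ large enough to absorb the weights. Each point $t_d+ud^{-\kappa}$ eventually lies in the window of length $d^{-13\kappa/14}$ centered at $t_d$. Thus $g$ is a pointwise limit of polynomials of degree at most $D$, and so is a polynomial. ∎

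For the scaling form (1) at distance $r=d^{\beta}$, take $\kappa=\beta/\nu$. If this exceeds $1$, the same proof gives the bound with $\kappa=1$. The conclusion does not depend on the amplitude exponent $a$.

### 3.2 Finite-state sources have no transition of finite order

A *stationary finite-state source* is a stationary process $(X_i,Z_i)_{i\in\mathbb Z}$ on finite alphabets in which $(X_i,Z_i)$ is drawn from a fixed kernel given $Z_{i-1}$. Let $\mathcal C(r,t)=\mathcal C_{0r}(t)$, where the backward process conditions on the entire masked sequence.

**Theorem 2.** *For every stationary finite-state source:*

1. *$\mathcal C(r,\cdot)$ is $C^\infty$ on $(0,1)$. For every $k$ and $\epsilon>0$, we have $|\partial_t^k\mathcal C(r,t)|\le Cr^{\epsilon}$ for all $r\ge1$, locally uniformly in $t$.*
2. *For $t^*\in(0,1)$, $a\ge0$ and $\nu>0$, any pointwise limit of $r^a\mathcal C(r,t^*+ur^{-1/\nu})$ as $r\to\infty$ is a polynomial in $u$.*
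3. *The entropy rate of the masked sequence is $C^\infty$ on $(0,1)$.*

### 3.3 Mechanism

Appendix A shows that, under (2), each part of the tree has a posterior whose collective fluctuations exceed those of independent tokens by only a small power of $d$. Along a path of the tree, a stretch of observations either says little about the incoming states, or it lowers the rank of the transfer matrix. The rank can fall only $v$ times.

Appendix B turns this into control at all orders. Across a window of width $d^{-\kappa}$, each Belief Propagation (BP) message typically moves by a negative power of $d$. We can therefore merge polynomially many messages at once and expand to a fixed order in their increments. A bounded number of such merges reaches the root, so the degree stays bounded.

## 4 A Hierarchical Model with Exact Scaling

Take the field $\mathbb F_4$ as vocabulary, with nonzero elements $\alpha_1,\alpha_2,\alpha_3$. On a ternary tree with a uniform root, use the rules
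$$z\to(z+c\alpha_1,\;z+c\alpha_2,\;z+c\alpha_3),\qquad c\in\mathbb F_4\text{ uniform}.$$
The tokens are the leaf states. This is an RHM instance with $v=m=4$ and $s=3$, obtained by iterating the secret-sharing scheme of Shamir (1979). It has a binary representation with vocabulary $16$.

Let $f(p)=3p^2-2p^3$. Its fixed point $\frac12$ is repelling, with multiplier $\frac32$. By Poincaré's linearization theorem (see Milnor, 2006), the functions $\psi_\ell(u)=f^{\circ\ell}(\frac12+u(\frac23)^\ell)$ converge locally uniformly on $\mathbb C$ to an entire function $\psi$.

**Proposition 3.** *In the tree of depth $\ell+1$, let $i,j$ lie below different children of the root. Then*
$$\lim_{\ell\to\infty}\frac{4^\ell}{\ell}\,\mathcal C_{ij}\Big(\tfrac12-u(\tfrac23)^\ell\Big)=\frac9{32}\,\psi(u)\,\psi'(u)^2 .$$
*The limit is bounded and non-constant on $\mathbb R$.*

With $r=3^\ell$, this is (1) up to a factor $\log r$, with $a=\log4/\log3$ and $\nu=\log3/\log\frac32$. The hypothesis of Corollary 1 can thus hold with $h=O(\log d)$.

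## 5 Related Work

**Phase transitions in diffusion models.** The closest work is that of Sclocchi et al. (2024, 2025), who derive critical behavior in mean field from the RHM of Cagnetta et al. (2024). Critical windows of mixtures were studied by Li and Chen (2024) and Biroli et al. (2024). Chen and Wang (2026) obtain polynomially narrow windows for mixtures of exponentially many points, whose latent vocabulary is unbounded. These works derive a transition from a model. We deduce latent structure from the scaling.

**Finite-state sources.** Lin and Tegmark (2017) contrasted Markov sources with grammars through the decay of static mutual information. Han and Marcus (2006) proved analyticity of hidden Markov entropy rates under positivity conditions. Without such conditions, the filter need not forget its initial law (Kaijser, 1975). Theorem 2 gives smoothness under masking in full generality, in the spirit of van Hove (1950).

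**Methods.** Lowering the rank by freezing part of the observations is modeled on width reduction for branching programs (Brody and Verbin, 2010; Steinberger, 2013; Steinke et al., 2014). Those arguments use finitely many program states, whereas a BP message is continuous. Inequality (3) below is spectral independence (Anari et al., 2020) with a slack. Lemma 2 adapts the local-to-global computation of Alev and Lau (2020). Sums of exterior powers appear in Benoist et al. (2019), and the splitting of trees follows Brent (1974).

## 6 Discussion and Conclusion

Among latent trees with bounded vocabulary, a nontrivial power-law scaling collapse at distances polynomial in $d$ implies nearly logarithmic nesting. A smooth peak of fixed width is not excluded for shallow data. This suggests testing whether the peak narrows as a power of the distance.

Our bounds are asymptotic, and their constants are too large to give numerical conclusions for existing text experiments. They assume an exact denoiser and the same tree for all data. Removing the factor $\log\log d$ and treating random parse trees remain open.

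## A Posterior Dependence on Shallow Trees

Constants $C$ depend only on the fixed parameters and may change between lines. Since $d\ge3$, they can be absorbed into $d^C$. We use the level $p=1-t$. Always $K\ge1$, and every family of tokens has size at most $d$.

### A.1 Penalties

An *additive statistic* is $F=\sum_ia_i(X_i)$ with $|a_i|\le1$. Put $\|F\|_\mu^2=\sum_i\mathbb E_\mu a_i^2$. A law $\mu$ is *$(K,\beta)$-independent* if every additive statistic satisfies
$$\mathrm{Var}_\mu F\le K\|F\|_\mu^2+\beta.\tag{3}$$

A *source* is a pair $(W,X)$ consisting of a finite-valued boundary variable and a family of tokens. Let $\mu_{w,y}$ be the law of $X$ given $W=w$ and $Y=y$. It does not depend on $p$.

A *$K$-penalty* is a function $b(w,y)\ge0$ with the following property. For each $y$ and each probability vector $\alpha$ on the values $w$ compatible with $y$, the mixture $\mu_\alpha=\sum_w\alpha_w\mu_{w,y}$ is $(K,\langle\alpha,b(\cdot,y)\rangle)$-independent. The constant $d^2$ is always a penalty. So is $0$ if $K$ is at least the number of tokens.

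For an interval $\mathcal I$ of levels, define
$$\mathrm{cost}_{\mathcal I}(b)=\sum_S\Big(\max_{p\in\mathcal I}\mathbb P_p(S)\Big)\,\mathbb E\,b\big(W,(S,X_S)\big).$$
This is linear in the law of $(W,X)$, and it bounds $\mathbb E_pb$ for $p\in\mathcal I$.

A *piece* of a tree model is one of the following, provided that it contains a token:

- all rules and tokens of the subtree at a node $u$, with boundary $W=Z_u$;
- those of the subtree at $u$, minus those of the subtree at a proper descendant $u'$, with boundary $W=(Z_u,Z_{u'})$.

**Proposition 4.** *Given $v,\eta,A$, there is $C$ such that the following holds with $K=(C(h+1)\log d)^{3v(h+1)}$. For each $p\in[\eta,1-\eta]$, every piece has a $K$-penalty with $\mathbb E_pb\le d^{-A}$.*

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $H^2\le\min(2,\mathrm{KL})$. Put $\Delta(\mu,\mu')=\sum_iH^2(\mu_i,\mu'_i)$, a sum over single-token marginals. The function $\Delta$ is convex and at most $2d$, and $\sqrt\Delta$ obeys the triangle inequality.

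**Lemma 1.**

(a) *If the law of $X$ is $(K,\beta)$-independent and $g$ is a random variable in $[0,1]$, then $\sum_i\mathrm{Var}\,\mathbb E[g|X_i]\le K\,\mathrm{Var}\,g+\beta$.*

(b) *For a $K$-penalty, $\Delta(\mu_\alpha,\mu_{\alpha'})\le2KH^2(\alpha,\alpha')+4\langle\alpha+\alpha',b\rangle$.*

(c) *Let each $\mu_w$ be $(K,\beta_w)$-independent, let $R$ be any law, and let $K_1>0$. Then $\sum\alpha_w\mu_w$ satisfies (3) with constant $K+8K_1$ and slack $\sum\alpha_w(\beta_w+4d^2\mathbf 1\{\Delta(\mu_w,R)>K_1\})$.*

(d) *Changing a source by $\tau$ in total variation increases the attainable mean of a $K$-penalty by at most $Cd^2\tau$.*

(e) *Let $(W',O)$ be independent of $X$ given $W$, and let $b$ be a $K$-penalty of $(W,X)$. Given $O=o$, the source $(W',X)$ has the $K$-penalty $\mathbb E[b\mid w',y,o]$. Averaged over $o$, its mean and cost equal those of $b$.*

(f) *If each $p\in\mathcal I$ admits a $K$-penalty of mean at most $\varepsilon$, then some $K$-penalty has $\mathrm{cost}_{\mathcal I}\le(d+1)\varepsilon$.*

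*Proof.* (a) Take $a_i=\mathbb E[g|X_i]-\mathbb Eg$. The sum $G$ to be bounded equals both $\|F\|^2$ and $\mathrm{Cov}(g,F)$. Hence $G^2\le(KG+\beta)\mathrm{Var}\,g$, which implies the claim.

(b) Let a fair bit choose whether $W$ has law $\alpha$ or $\alpha'$, and apply (a) to $g=\mathbb P(\text{bit}=1|W)$. For two laws $P,Q$, the posterior of the bit has variance $\frac18\sum(P-Q)^2/(P+Q)$. This lies between $H^2/8$ and $H^2/4$.

(c) The variance of the mixture is
$$\sum_w\alpha_w\mathrm{Var}_{\mu_w}F+\tfrac12\sum_{w,w'}\alpha_w\alpha_{w'}(\mathbb E_{\mu_w}F-\mathbb E_{\mu_{w'}}F)^2.$$
By Cauchy–Schwarz, each square is at most $2\Delta(\mu_w,\mu_{w'})(\|F\|^2_{\mu_w}+\|F\|^2_{\mu_{w'}})$. If both laws are within $K_1$ of $R$, use $\Delta\le4K_1$. Otherwise bound the square by $4d^2$.

(d) We may assume $K\le d$. Adding an arbitrary component of weight $\gamma$ to a mixture needs at most $4d^2\gamma$ of slack. We can therefore truncate the old penalty at $4d^2$, and give it that value on previously impossible pairs $(w,y)$. Now add $5d^2$ times the total variation distance between the two versions of $\mu_{w,y}$. This covers the changes in both sides of (3), and the mean of that distance is at most $2\tau$.

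(e) A mixture of the new conditional laws is a mixture of the $\mu_{w,y}$ with the stated average penalty.

(f) On masks of each size, use the penalty belonging to the level in $\mathcal I$ that maximizes their probability. ∎

### A.2 Growth of information

**Lemma 2.** *Suppose that at every level in $[p,p+1/K]\subset[\eta,1-\eta]$, the law of $X$ given $Y$ is $(K,\beta(Y))$-independent with $\mathbb E\beta\le1/d$. Let $g\in[0,1]$ be a random variable, with $(g,X)$ independent of the mask. Then $Q(p)=\mathrm{Var}_p\,\mathbb E[g|Y]$ satisfies*
$$Q'(p)\le CK\log d\,\big(Q(p)+1/d\big).$$

*Proof.* Put $m(S)=\mathbb E[g|X_S]-\mathbb Eg$ and $\mathcal Nm=\sum_{i\in S}(m(S)-m(S\setminus i))$. For $i\notin S$, put $a_i=m(S\cup i)-m(S)$. Differentiating the law of $S$ and using orthogonality of martingale increments gives
$$pQ'=\mathbb E[m\,\mathcal Nm],\qquad(1-p)Q'=\mathbb E\sum_{i\notin S}a_i^2.\tag{4}$$
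Fix a set omitting $i$ and $j$, and let $a_{ij}$ be the increment of $m$ on adding both. Then
$$\mathbb E(a_{ij}-a_j)(a_{ij}-a_i)=\mathbb E(a_{ij}^2-a_i^2-a_j^2)+\mathbb Ea_ia_j.$$
The first term on the right is the mixed second difference of $\mathbb Em^2$. Summing over sets and pairs yields
$$\mathbb E(\mathcal Nm)^2=pQ'+p^2Q''+\frac{p^2}{(1-p)^2}\,\mathbb E\sum_{i,j\notin S,\ i\ne j}a_ia_j.$$
The $a_i$ are centered given $Y$. By (3) and (4), the last expectation is at most $K(1-p)Q'+1/d$.

Let $U=Q+1/d$. Cauchy–Schwarz in (4) now gives $(U')^2\le U(U''+CKU'+CU)$. Thus $\lambda=U'/U\ge0$ satisfies $\lambda'\ge-CK(\lambda+1)$, and $\lambda+1\ge e^{-C}(\lambda(p)+1)$ throughout the interval. Since $\int\lambda\le\log(d+1)$, the claim follows. ∎

### A.3 Chains

A *chain* has states $Z_0,\dots,Z_n\in[v]$ and $n\le d$ *cells*. Cell $j$ draws $Z_j$ and a family of tokens $X^j$ from a law $M_j^z$, where $z=Z_{j-1}$. We call these laws its *rows*. A *stretch* of consecutive cells is a source whose boundary is its pair of end states.

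Fix $\mathcal I=[p,p+2/K]\subset[\eta,1-\eta]$, a number $\theta\le1/d$, and $\Lambda=\log(1/\theta)$. Suppose that each cell has a $K$-penalty $b_j$ and a space $V_j$ of signed measures of dimension at most $\rho$, where $1\le\rho\le v$. Define
$$e_j(z)=\mathrm{cost}_{\mathcal I}(b_j\mid Z_{j-1}=z)+\mathrm{dist}_{\ell^1}(M_j^z,V_j),\qquad\varepsilon=\sum_j\mathbb Ee_j(Z_{j-1}).$$
Replacing one row and its penalty by a copy of another preserves the penalty property. Rows of probability zero are always filled in this way.

**Proposition 5.** *The whole chain has a $K(C\Lambda^3)^\rho$-penalty with $\mathbb E_pb\le d^C(\varepsilon+\theta)$. Here $C$ depends only on $v$ and $\eta$.*

Call the chain *clean* if $e_j(z)\le1/d$ for all $j,z$. Let $P_j^z$ be the law of the masked tokens $Y^j$ given $Z_{j-1}=z$, and let $\bar P_j$ be its uniform average over $z$. Define the *information* of cell $j$ by
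$$\iota_j=\frac1d+\sum_z\chi^2(P_j^z\,\|\,\bar P_j)\le v^2.$$
The information of a stretch is the sum of $\iota_j(p)$ over its cells.

Under a uniform incoming state, the $z$-th summand is $v^2$ times the variance of the posterior probability of $z$. In a clean chain, Lemma 2 therefore gives $\iota_j'\le CK\log d\;\iota_j$ on $[p,p+1/K]$. It follows that
$$\iota_j(p')\le C\iota_j(p),\qquad\iota_j'(p')\le CK\Lambda\,\iota_j(p)\qquad\text{for }p'\in[p,p+1/(K\Lambda)].\tag{5}$$

**Lemma 3 (Large information lowers the rank).** *There is $C_0$ with the following property. In a clean chain, let $J$ be a stretch of information at least $C_0\Lambda$. Let $M_J(y)$ be the matrix whose $(z,z')$ entry is the probability at level $p$, starting from $z$, of observing $y$ and ending in $z'$. Then its $\rho$-th singular value satisfies $\sum_ys_\rho(M_J(y))\le\theta$.*

*Proof.* Put $\mathrm{vol}(M)=(s_1\cdots s_\rho)^{1/\rho}=\|\wedge^\rho M\|^{1/\rho}$ and $\phi(J)=\sum_y\mathrm{vol}(M_J(y))$. We have $s_\rho\le\mathrm{vol}$ and $\phi\le v$, and $\phi$ is submultiplicative under concatenation. Since $\iota_j\le v^2$, it suffices to show that $\phi(J)\le\frac12$ once the information of $J$ exceeds a constant.

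Number the cells of $J$ from $1$ to $n$, and start from a uniform $Z_0$. Let $\Pi_j$ be the posterior matrix of $(Z_0,Z_j)$ given $Y^1,\dots,Y^j$, and let $\pi_j$ be its first marginal. Then $\pi_j$ is a martingale and $\phi(J)=v\,\mathbb E\,\mathrm{vol}(\Pi_n)$.

At step $j$, consider the measures $G_a=\sum_z\Pi_{j-1}(a,z)M_j^z$ for $a\in[v]$. Fix a small constant $\zeta$. Let $T$ be the first $j$ at which all $G_a$ lie within $\ell^1$-distance $\zeta$ of a common space of dimension at most $\rho-1$.

If $T=j$, then $\sum_ys_\rho(\Pi_{j-1}M_j(y))\le v\zeta$, because masking is a linear $\ell^1$-contraction. Also $\sum_ys_1(\Pi_{j-1}M_j(y))\le1$. Hölder's inequality and submultiplicativity give
$$\phi(J)\le v^2(v\zeta)^{1/\rho}+v\,\mathbb P(T>n).$$
Choose $\zeta$ so that the first term is at most $\frac14$.

If $j<T$, we can select $\rho$ of the $G_a$, each farther than $\zeta$ from the span of its predecessors. These satisfy $\|\sum c_aG_a\|_1\ge c_*\max|c_a|$ for a constant $c_*>0$. They lie within $1/d$ of $V_j$, so for large $d$ their approximants form a basis of $V_j$ that satisfies the same bound with $c_*/2$. Hence each row can be written as
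$$M_j^z=\sum_ac_aG_a+e,\qquad|c_a|\le C,\quad\|e\|_1\le C/d.$$
For bounded $d$ this holds with $c=0$.

Let $G$ be the law of $Y^j$ given the earlier observations. Masking the last identity and comparing total masses gives
$$P_j^z-G=G\,\langle c,\pi_j-\pi_{j-1}\rangle+e',\qquad\|e'\|_1\le C/d.$$
Pointwise, $(\sqrt P-\sqrt G)^2\le\min\{(P-G)^2/G,\,|P-G|\}$. Thus
$$H^2(P_j^z,G)\le C\,\mathbb E\big[\|\pi_j-\pi_{j-1}\|_2^2\,\big|\,\text{past}\big]+C/d.$$
The same bound holds for $\iota_j$, by convexity, the triangle inequality and $P_j^z\le v\bar P_j$. The expected squared increments of $\pi_j$ sum to at most $1$. Markov's inequality gives $\mathbb P(T>n)\le C/\sum_j\iota_j$, which completes the proof. ∎

**Lemma 4 (Small information gives weak dependence).** *In a clean chain, let a stretch have information at most $C_0\Lambda+v^2$. At each level $p'\in[p,p+1/(K\Lambda)]$, it has a $CK\Lambda^3$-penalty of mean at most $d^C(\varepsilon+\theta)$.*

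*Proof.* All probabilities are at level $p'$.

*Step 1: reference laws.* Let $\mu_j^z$ be the law of $X^j$ given $Y^j$ and $Z_{j-1}=z$, and put $\beta_j(z)=\mathbb E[b_j|Y^j,z]$. Under a uniform incoming state, let $\bar\mu_j$ be the posterior law of $X^j$ and $\pi_z$ the posterior probability of $z$.

Among the laws $\mu_j^z$ with $\beta_j(z)\le1$, let $R_j$ be one nearest to $\bar\mu_j$ in $\Delta$. If there is none, choose $R_j$ arbitrarily. It depends only on $Y^j$. By Lemma 1(b) and the triangle inequality, $\beta_j(z)\le1$ implies
$$\Delta(\mu_j^z,R_j)\le\delta_j(z):=\min\{12K,\,4\Delta(\mu_j^z,\bar\mu_j)\}.$$
Write $\bar{\mathbb E}$ for expectation under the uniform incoming state and $\mathbb E_z$ for expectation given $z$. By (4) and Bayes' rule,
$$v^{-2}\iota_j'\ge\bar{\mathbb E}\Big[\pi_z^2\sum_i\chi^2\big((\mu_j^z)_i\|(\bar\mu_j)_i\big)\Big]\ge v^{-1}\mathbb E_z\big[\pi_z\Delta(\mu_j^z,\bar\mu_j)\big].$$
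Moreover $\mathbb P_z(\pi_z<1/(2v))\le2\iota_j$, since this event means $P_j^z<\bar P_j/2$. Hence (5) gives
$$\mathbb E_z\delta_j(z)\le C(\iota_j'+K\iota_j)\le CK\Lambda\,\iota_j(p).$$
Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively, we obtain $\mathbb E\exp(\sum_j\delta_j(Z_{j-1})/12K)\le e^{C\Lambda^2}$. Therefore, outside an event of probability $\varepsilon+\theta$,
$$\sum_j\Delta(\mu_j^{Z_{j-1}},R_j)\le CK\Lambda^2.\tag{6}$$

*Step 2: conditioning on both ends.* Take any substretch, numbered from $1$ to $n$, with boundary $W=(Z_0,Z_n)$ and observations $Y$. Let $k_j$ be the law of $Z_j$ given $(Z_{j-1},Z_n,Y)$, and $k_j^0$ its law given $(Z_{j-1},Y^j)$. By the Markov property,
$$\sum_j\mathbb E[\mathrm{KL}(k_j\|k_j^0)\mid W,Y]=\mathbb E[\log(L_1L_2)\mid W,Y],\tag{7}$$
where
$$L_1=\prod_j\frac{P_j^{Z_{j-1}}(Y^j)}{\bar P_j(Y^j)},\qquad L_2=\frac{\prod_j\bar P_j(Y^j)}{\mathbb P(Y,Z_n\mid Z_0)}.$$
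Here $\mathbb EL_1\le\prod_j(1+\iota_j)\le e^{C\Lambda}$ and $\mathbb EL_2\le v$. By Jensen's inequality, (7) is at most $2\log\mathbb E[\sqrt{L_1L_2}\mid W,Y]$. By Cauchy–Schwarz and Markov's inequality, this is at most $C\Lambda$ outside probability $\theta$.

Let $\tilde\mu_j$ be the law of $X^j$ given $(Z_{j-1},Z_n,Y)$. The laws $\tilde\mu_j$ and $\mu_j^{Z_{j-1}}$ mix the same components, with weights $k_j$ and $k_j^0$. Put $R=\bigotimes_jR_j$. By convexity,
$$\Delta(\mu_{W,Y},R)\le2\sum_j\mathbb E\big[\Delta(\tilde\mu_j,\mu_j^{Z_{j-1}})+\Delta(\mu_j^{Z_{j-1}},R_j)\,\big|\,W,Y\big].$$
Bound the first terms by Lemma 1(b) and (7); their penalties have total mean at most $8\varepsilon$. Bound the second terms by (6), and by $2d$ on its exceptional event. Markov's inequality gives, for some $K_1=CK\Lambda^2$,
$$\mathbb P\big(\Delta(\mu_{W,Y},R)>K_1\big)\le d^C(\varepsilon+\theta).\tag{8}$$

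*Step 3: bisection.* Bisect the stretch recursively. Given its end states, its middle state and the observations, a substretch has independent halves. The product of their laws satisfies (3) with the larger of the two constants and the sum of the two slacks. Average over the middle state using Lemma 1(c) with $2K_1$. The constant increases by $16K_1$, and (8) bounds the mean of the added slack.

There are $O(\log d)$ levels and at most $2d$ substretches. A last application of Lemma 1(c), to mixtures over the boundary, gives the penalty. ∎

*Proof of Proposition 5.* We use induction on $\rho$, and may assume $d\varepsilon<1$. Replace each row with $e_j(z)>1/d$ by a copy of a row with $e_j\le1/d$. The two chains can be coupled until a replaced row is used, which has probability at most $d\varepsilon$. By Lemma 1(d), we may thus assume that the chain is clean, at the price of a factor $d^C$ in $\varepsilon$.

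Partition the chain into stretches $J_1,\dots,J_m$ of information at most $C_0\Lambda+v^2$, all but the last having information at least $C_0\Lambda$. Take $K'=CK\Lambda^3\ge2K\Lambda$. By Lemmas 4 and 1(f), each stretch has a $K'$-penalty of cost at most $d^C(\varepsilon+\theta)$ on $[p,p+2/K']$.

If $m=1$ we are done. This includes $\rho=1$: since $\sum_yM_J(y)$ is stochastic, $\sum_ys_1(M_J(y))\ge1$, and Lemma 3 excludes stretches of large information.

Otherwise, divide the stretches into three classes: $J_1$, those of even index, and those of odd index at least $3$. Fix one of the last two classes, if nonempty. Condition on the observations $O$, at level $p$, of all stretches outside it.

Regroup the chain into new cells. Each contains exactly one stretch of the class and begins with an observed stretch $J$ of information at least $C_0\Lambda$. Given $O$, these cells form a chain whose tokens are those of the class. They inherit $K'$-penalties by Lemma 1(e).

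We claim that their rows are close to spaces of dimension at most $\rho-1$. Split $o=(o_<,o_J,o_>)$. The probability of $o$ together with end states $z,z'$ for $J$ is
$$\mathsf a(z)\,M_J(o_J)_{zz'}\,\mathsf b(z'),\qquad\mathsf a(z)=\mathbb P(z,o_<),\quad\mathsf b(z')=\mathbb P(o_>|z').$$
Row $z$ of the new cell, multiplied by $\mathbb P(z,o)$, is therefore
$$\mathsf a(z)\sum_{z'}M_J(o_J)_{zz'}\,\mathsf b(z')\,\Gamma_{z'},$$
where the probability laws $\Gamma_{z'}$ do not depend on $z$. Replace $M_J(o_J)$ by its best approximation of rank $\rho-1$. Each entry moves by at most $s_\rho(M_J(o_J))$, and the resulting rows span at most $\rho-1$ dimensions. Summed over $z$ and $o$, the $\ell^1$ error is at most $v\theta$ by Lemma 3.

Apply the induction hypothesis for each $o$, and average. For the tokens of the class, this gives a $K'(C\Lambda^3)^{\rho-1}$-penalty of mean $d^C(\varepsilon+\theta)$, relative to the boundary and observations of the whole chain. For the class $J_1$, Lemma 1(e) gives such a penalty directly. Finally, combine the classes using $\mathrm{Var}(F_1+F_2+F_3)\le3\sum_k\mathrm{Var}F_k$. ∎

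### A.4 Proof of Proposition 4

In a subtree of nesting depth $k+1$, walk from the root to a leaf, always choosing a child of largest nesting depth. The subtrees hanging from this path have nesting depth at most $k$. They form the cells of a chain, with a last cell for the final token. Their penalties pass to the cells by Lemma 1(e,f). Proposition 5 applies with $\rho=v$, with $V_j$ the span of the rows, and with $\eta/2$ in place of $\eta$.

Start from $K_0=8/\eta$ and the zero penalty on single tokens. By induction, subtrees of nesting depth at most $k$ have $K_k$-penalties of mean at most $d^{Ck}\theta$, where $K_k=K_0(C\Lambda^3)^{vk}$. This holds at all levels
$$\eta\le p\le1-\frac\eta2-\sum_{l<k}\frac2{K_l},$$
and the sum is at most $\eta/2$.

A piece with two boundary nodes is a chain along the path joining them, so it needs one further step. Choosing $\theta=d^{-C(h+1)-A}$ completes the proof. ∎

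## B Proof of the Main Result

### B.1 Positive models and their messages

Mix the root law and every rule with the uniform law, with weight $d^{-A-1}$. This changes the law of $X$ by $\tau\le2d^{-A}$ in total variation. The posteriors change by at most $2\tau$ on average, so $\Psi$ changes by at most $C\tau$.

We work with this positive model from now on. Each boundary state enters only one rule of its piece. Hence, for every piece,
$$\mathbb P(W=w)\ge d^{-C},\qquad\frac{\mathbb P(X_S=x_S|w)}{\mathbb P(X_S=x_S|w')}\le d^C.\tag{9}$$
Apply Proposition 4 with an exponent large enough to absorb these factors. Condition (2) gives $K\le d^{6\kappa/13+o(1)}$, so $K\log d\le Cd^{\kappa/2}$.

Fix a reference boundary value $w_1$ for each piece. Its *message* is the vector
$$m(w)=\log\mathbb P(X_S|w)-\log\mathbb P(X_S|w_1),$$
computed from the kept tokens of that piece. It has at most $v^2$ coordinates.

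Let $p_0$ be the lowest level of the window, with mask $S_0$. Obtain the mask at level $p$ by adding each other position with probability $(p-p_0)/(1-p_0)$. Let $\xi$ be the resulting increment of the message.

**Lemma 5.** *For every piece and every $w$,*
$$\mathbb E[\min(\|\xi\|_\infty,1)\mid W=w]\le Cd^{-\kappa/4}.$$

*Proof.* Fix $w'$ and let $\mathcal K(p)=\mathbb E_w\log[\mathbb P(X_S|w)/\mathbb P(X_S|w')]$. Then
$$(1-p)\mathcal K'(p)=\mathbb E_w\sum_i\mathrm{KL}\big((\mu_{w,Y})_i\|(\mu_{w',Y})_i\big).$$
By (9), these marginals have ratio at most $d^C$. On $[0,d^C]$ we have $x\log x-x+1\le C\log d\,(\sqrt x-1)^2$, so each divergence is at most $C\log d$ times $H^2$. Lemma 1(b) and (9) give
$$\mathbb E_w\Delta(\mu_{w,Y},\mu_{w',Y})\le4K+d^C\mathbb Eb\le5K.$$
Therefore $\mathcal K(p)-\mathcal K(p_0)\le Cd^{-\kappa/2}$.

This difference is the mean conditional KL divergence between the laws of the new tokens under $w$ and $w'$. Let $L$ be their likelihood ratio, with $w'$ in the numerator. Pinsker's inequality gives
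$$\mathbb E_w\min(|\log L|,1)\le2\,\mathbb E_w|L-1|\le Cd^{-\kappa/4}.$$
Each coordinate of $\xi$ is a difference of two such logarithms. ∎

### B.2 Expansion in the messages

Call pieces *disjoint* if they share no rule. Given all their boundaries, the tokens of disjoint pieces are independent, and each family depends only on its own boundary.

For a family of disjoint pieces, let $\mathcal L_p$ be the joint law of their messages at level $p$, conditionally on $(X,S_0)$. It is a product measure. Let $\mathrm I_D\mathcal L_p$ be its Lagrange interpolant in $p$ at $D+1$ equally spaced points of the window. This signed measure has total variation bounded in terms of $D$.

Write $\|\mathcal L\|_D$ for the supremum of $|\int\Phi\,d\mathcal L|$ over functions $\Phi$ whose partial derivatives of orders $0,\dots,D$ are all bounded by $1$.

**Proposition 6.** *For every $A'$ there are $C,D$ such that every family of at most $B=8d^{\kappa/8}+2q$ disjoint pieces satisfies, throughout the window,*
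$$\mathbb E\|\mathcal L_p-\mathrm I_D\mathcal L_p\|_D\le Cd^{-A'}.\tag{10}$$

*Proof.* Interpolation reproduces polynomials and has bounded coefficients. It therefore suffices to approximate $\mathcal L_p$ by any measure-valued polynomial of bounded degree. For a single piece with one token, $\mathcal L_p$ is affine. We now alternate two steps.

*From single pieces to families.* Suppose that (10) holds, for all $A'$, for each piece of a family. Let $\mathcal L^j$ be the law of message $j$, and $\delta^j$ the point mass at its value at level $p_0$. Expand
$$\bigotimes_j\big(\delta^j+(\mathcal L^j-\delta^j)\big)$$
according to the set $T$ of indices that take the second term. Put $k=\lceil8A'/\kappa\rceil$.

Group the sets with $|T|\ge k$ by their $k$ smallest elements. Each group sums to a product with exactly $k$ factors $\mathcal L^j-\delta^j$, all other factors being probability measures. A mixed difference of a test function in $k$ messages is at most $C\prod_j\min(\|\xi_j\|_\infty,1)$. To see this, integrate derivatives along the increments of norm at most $1$, and bound the two terms separately for the other increments.

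The norm of a group is thus at most $C\prod_j\gamma_j$, where
$$\gamma_j=\mathbb E[\min(\|\xi_j\|_\infty,1)\mid X,S_0].$$
The $\gamma_j$ are independent given the boundaries. By Lemma 5, all groups together have expected norm at most $C(Bd^{-\kappa/4})^k\le Cd^{-A'}$.

There are at most $Cd^k$ terms with $|T|<k$. In each, replace the $\mathcal L^j$ one at a time by their interpolants, using (10) with exponent $A'+k$. Integrating a test function against the other factors multiplies its derivative bounds by at most $C$. The total expected error is at most $Cd^{-A'}$, and the result is a polynomial of degree at most $kD$.

*From families to larger pieces.* The tokens of a piece of size $n\ge2$ can be covered by at most five disjoint pieces inside it, each of size at most $n/2$:

- For a subtree, remove the rule at the lowest node having more than $n/2$ tokens below it. This leaves at most three pieces.
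- For a piece with two boundary nodes, remove the rule at a weighted median of the path between them, the weights being the sizes of the hanging subtrees. If the subtree hanging there is too large, split it as above.

Repeat this for $\lceil\frac\kappa{24}\log_2d\rceil$ rounds. We obtain at most $B$ pieces, each of size at most $\max(1,nd^{-\kappa/24})$. The message of the original piece is
$$\log\sum_{(w_j)}\mathbb P\big((w_j)\,\big|\,w\big)\exp\sum_jm_j(w_j),$$
minus the same expression at $w=w_1$. Its partial derivatives in the $m_j$ are differences of joint cumulants of indicator variables. They are bounded in terms of their order alone. By the chain rule, (10) for the smaller family implies (10) for the original piece.

After $\lceil24/\kappa\rceil$ alternations every piece is covered. One more application of the first step covers every family. ∎

### B.3 Observables

Consider the paths from the root to the leaves in $I$. Remove the rules at their branching nodes and at those leaves. The tokens outside $I$ then lie in at most $2q$ disjoint pieces.

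Fix $X$, the set $S\cap I$ and $a\in[v]^I$. The posterior probability $\mathbb P(X_I=a|Y)$ is the probability of an event under weights proportional to $c\exp\sum_jm_j(w_j)$, with coefficients $c\ge0$ independent of the messages. Its derivatives in the messages are again bounded in terms of their order. The law of $S\cap I$ is a polynomial in $p$ of degree at most $q$.

Apply Proposition 6 and average over $S_0$. We find that $\mathbb P_p(\hat X_I=a|X)$ differs by at most $Cd^{-A}$, in mean over $X$, from a polynomial in $p$ that has bounded degree and is bounded by $C$ on the window. Finally,
$$\Psi=\mathbb E\sum_{a^1,\dots,a^q}f(X,a^1,\dots,a^q)\prod_{l=1}^q\mathbb P_p(\hat X_I=a^l\mid X).$$
Replacing each factor by its polynomial proves the main result. ∎

## C Stationary Sources

We prove Theorem 2 on $[\eta,1-\eta]$. A block of $n$ tokens is a comb, so (2) holds for every fixed $\kappa$ and large $n$.

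Markov's inequality for polynomials states that $\sup|R'|\le2N^2\sup|R|/\omega$ for a polynomial $R$ of degree $N$ on an interval of length $\omega$. Suppose that $R$ has degree $O(n)$, and is within $Cn^{-2k-1}$ of a bounded-degree polynomial on each window of length $(2n)^{-\kappa}$. Applying the inequality to the approximant and to the remainder gives
$$\sup|R^{(k)}|\le Cn^{\kappa k}\big(\sup|R|+1/n\big).\tag{11}$$

**Correlations.** For $n\ge4r$, let $\Psi_n$ be the average of $\mathcal C_{i,i+r}$ over a block of length $n$, computed using only the observations in that block. It is a polynomial of degree at most $2n$.

The law of the block given its own observations, and its law given all observations, are both mixtures over its end states. By Proposition 4 and Lemma 1(b), their expected $\Delta$ is at most $C(\log n)^C$. Let $e_i$ be the expected total variation distance between their $i$-th marginals. By Cauchy–Schwarz, $n^{-1}\sum_ie_i\le Cn^{-1/3}$.

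For a pair $(i,j)$, the expected distance is at most $e_i+e_j/\eta$. Indeed, conditioning on $X_i$ amounts to keeping position $i$, which has probability at least $\eta$. By stationarity,
$$|\mathcal C(r,t)-\Psi_n(t)|\le Cn^{-1/3}.\tag{12}$$
Choose $\kappa$ with $\kappa k<\min(\epsilon,\frac13)$. By the main result, (11) applies to $\Psi_{4r}$ and to $\Psi_{2n}-\Psi_n$ for $n=4r,8r,\dots$. The telescoping series for $\mathcal C(r,\cdot)$ thus converges with its first $k$ derivatives, and its $k$-th derivative is at most $Cr^\epsilon$. This proves part 1.

For part 2, take $n=\lceil r^{3a+3}\rceil$ in (12). Apply the main result with $A=1$ and $\kappa<\min\{1,1/(\nu(3a+3))\}$, and conclude as in Corollary 1.

**Entropy rate.** Let $\mathcal J_n$ be the mutual information between two adjacent masked blocks of length $n$. It is a polynomial of degree at most $2n$, with values in $[0,\log v]$. The entropy rate equals
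$$\mathrm{Ent}(Y_1)-\sum_{l\ge0}2^{-l-1}\mathcal J_{2^l},$$
where $\mathrm{Ent}$ is Shannon entropy and the first term is smooth on $(0,1)$.

By Fano's inequality, the perturbation of Section B.1 changes $\mathcal J_n$ by at most $Cn^{1-A}$. In the positive model, $\mathcal J_n$ is the expectation of
$$\log\frac{\sum_{w,w'}\mathbb P(w,w')\,e^{m_1(w)+m_2(w')}}{\sum_w\mathbb P(w)e^{m_1(w)}\,\sum_{w'}\mathbb P(w')e^{m_2(w')}},$$
where $m_1,m_2$ are the messages of the two blocks. By (9), these lie in a box of side $C\log n$. After a smooth cutoff outside that box, this function and its derivatives of any fixed order are $O(\log n)$.

Proposition 6 and (11) give $|\mathcal J_n^{(k)}|\le Cn^{\kappa k}$ for every small $\kappa>0$. The series may therefore be differentiated any number of times. ∎

## D The Solvable Hierarchy

We prove Proposition 3. The model is linear, so given the mask, $\hat X-X$ is uniform on the valid sequences that vanish on $S$. In particular, the law of the changes does not depend on $X$. Among a parent and its three children, any two states are independent and determine the other two.

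Call a node *known* if the kept leaves below it determine its state. Otherwise, by linearity, they carry no information about it. A parent is known exactly when at least two children are. A node at height $k$ is thus known with probability $p_k=f^{\circ k}(1-t)$. Put $\bar p_k=1-p_k$.

For a leaf and its ancestor at height $k$, define three indicators from the observations below that ancestor:

- $B_k$: the ancestor is known;
- $E_k$: the leaf is undetermined even when the ancestor's state is supplied;
- $T_k$: the leaf is undetermined, but supplying the ancestor's state determines it.

We have $T_kB_k=0$, $E_0=0$ and $\mathbb ET_0=t$. If the ancestor has $N$ known siblings, then
$$T_{k+1}=T_k\mathbf 1_{N=1},\qquad E_{k+1}=E_k+T_k\mathbf 1_{N=0},\qquad B_{k+1}=B_k\mathbf 1_{N=1}+\mathbf 1_{N=2}.$$
Thus $\tau_k=\mathbb ET_k$ and $c_k=-\mathrm{Cov}(E_k,B_k)$ satisfy
$$\tau_{k+1}=2p_k\bar p_k\tau_k=\tfrac13f'(p_k)\tau_k,\qquad\frac{c_{k+1}}{\tau_{k+1}}=\frac{c_k}{\tau_k}+\frac{p_k\bar p_k(3-2p_k)}2.\tag{13}$$

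Use superscripts $i,j$ for the indicators at height $\ell$, and let $B'$ indicate that the third child of the root is known. Leaf $i$ is undetermined by all the observations exactly when
$$U_i=E^i+T^i-T^iB^jB'$$
equals $1$. Dropping the subscript $\ell$, independence of the three masks gives
$$\mathrm{Cov}(U_i,U_j)=2\tau p(c+\tau p)-\tau^2p^4.$$
An undetermined leaf changes with probability $\frac34$. Given the mask, the two changes are independent unless $T^iT^jB'=1$, in which case they coincide. Therefore
$$\mathcal C_{ij}=\tfrac94\mathrm{Cov}(U_i,U_j)+\tfrac34\tau^2p=\tau^2\Big(\frac92\,p\,\frac c\tau+O(1)\Big).$$

Set $t=\frac12-u(\frac23)^\ell$. Then $p_\ell=\psi_\ell(u)$, and (13) gives $\tau_\ell=t\,2^{-\ell}\psi_\ell'(u)$. Since $0\le f'\le\frac32$ on $[0,1]$, we have $|p_k-\frac12|\le|u|(\frac23)^{\ell-k}$. Hence $c_\ell/\tau_\ell=\ell/4+O_u(1)$, and the stated limit follows.

On the real line, $0\le\psi\le1$ and $0\le\psi'\le1$, so the limit is bounded. It equals $9/64$ at $u=0$. It cannot be constant, because $\psi'$ is integrable. ∎
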